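# Sure Screening at the Sharp Separation Threshold for Screened Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screened pairwise fusion fits a regression with latent group intercepts on only $m$ of the $n$ subjects. Its existing error bound adds a screening error of order $\sqrt{\log m}/m$ to a full-sample error, and whether a screen can be guaranteed to retain every subgroup was left open. We show that no screening rule attains this bound without a further separation condition, and we give a nearly linear-time rule that does better under the optimal condition. Consider Gaussian errors, bounded dimensions, groups of comparable size and minimal gap $b_n$. If $m\exp\{-b_n^2/(2\sigma^2)\}\to0$, our screen retains every subgroup. The global minimizer of the screened objective then groups the retained subjects exactly and is asymptotically equivalent to the oracle estimator on all $n$ subjects, however slowly $m$ diverges. If the condition fails, no screen has these properties. For a computable local minimizer we also treat growing dimensions, rare groups and symmetric non-Gaussian errors.

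*Keywords:* Pairwise fusion, Sure screening, Oracle efficiency, Separation threshold, Subgroup analysis

## 1. Introduction

Regression with subject-specific intercepts is a simple model for a population with unobserved subgroups. Ma and Huang (2017) fitted it by penalizing all pairwise differences of the intercepts. They proved that the oracle estimator, which knows the groups, is a local minimizer, and recent extensions give guarantees of the same kind (Xu et al., 2026). As Stokell et al. (2021) point out, such a guarantee does not imply that the groups can be found. Their paper and Behdin et al. (2026) study global minimizers of related objectives. Even without covariates, labeling all $n$ subjects correctly needs a gap of about $2\sigma\sqrt{2\log n}$ (Chen and Yang, 2021; Ndaoud, 2022).

The number of pairs is quadratic in $n$, which makes subsampling attractive. Wang et al. (2019) and Liu et al. (2026) select subjects by their covariates, for linear and clusterwise regression respectively. Hanneke et al. (2025) study selection that uses the responses, without latent groups. Shao, Dong and Zheng, cited below as SDZ, introduced screened pairwise fusion (SPF), which keeps subjects with extreme covariates or residuals. Their main theorems state an error bound and a local oracle property, and they ask whether screening can have a sure screening guarantee.

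We reverse the order of selection and keep the subjects with the smallest residuals from a bias-corrected pilot fit. Several ingredients are known. Keeping small residuals is the principle of trimming (Rousseeuw, 1984). Labeling only some subjects is clustering with abstention, for which Marandon et al. (2022) control the proportion of errors. Our pilot is related to the refinement step of Regev and Vijayaraghavan (2017), which corrects local moments for leakage between mixture components. The difficulty here is that the retained sample must contain every group, carry no wrong label and still give an efficient unweighted fit.

This paper makes four contributions. First, we remove the screening term from the SDZ bound for Gaussian errors and replace the remaining term by the error of the full-sample oracle. Second, we prove sure screening, and reduce the required group size from $\sqrt{(K+p)n\log n}$ to $(K+p)\log n$ for $K$ groups and $p$ covariates. Third, our oracle property holds for a computed estimator, and in bounded dimension for the global minimizer. Fourth, we prove lower bounds for all screens, which locate the threshold at $\sigma\sqrt{2\log m}$. They also show that the SDZ bound is false under its stated hypotheses, so an added separation condition is unavoidable.

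## 2. Model specification

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_M^2=u^\top Mu$, and $e_k$ for the $k$th unit vector. The relation $u_n\ll v_n$ means $u_n/v_n\to0$, and "w.h.p." means with probability tending to one. Constants $c,C$ do not depend on $n$.

We observe
$$y_i=\mu_i^*+x_i^\top\beta^*+\epsilon_i,\qquad \mu_i^*=\alpha^*_{z_i},\qquad i=1,\dots,n.\tag{1}$$
The covariates $x_i\in\mathbb R^p$ and the unknown labels $z_i\in\{1,\dots,K\}$ are nonrandom, with $p\ge1$ and $K\ge2$ unknown. The intercepts $\alpha_1^*<\dots<\alpha_K^*$ have gaps at least $b_n$. Group $\mathcal G_k=\{i:z_i=k\}$ has size $n_k$, and $n_{\min}=\min_kn_k$.

An affine change of covariates preserves gaps and fitted values, so we normalize $X^\top\mathbf 1=0$ and $X^\top X=nI_p$. Put
$$d=K+p,\qquad L=\max_i\|x_i\|\ge\sqrt p,\qquad D=\operatorname{diag}(n_1,\dots,n_K,nI_p).$$
Let $\theta=(\alpha^\top,\beta^\top)^\top$ and $w_{ik}=(e_k^\top,x_i^\top)^\top$. Let $W$ have rows $w_i^\top=w_{iz_i}^\top$. Then $W^\top W\preceq2D$.

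For a screened set $S$ of size $m$, eliminating the free intercepts outside $S$ reduces the SPF objective to
$$Q_S(\mu,\beta)=\frac12\sum_{i\in S}(y_i-\mu_i-x_i^\top\beta)^2+\sum_{i<j,\ i,j\in S}\rho_\lambda(|\mu_i-\mu_j|).\tag{2}$$
Here $\rho_\lambda(t)=\lambda^2\rho(t/\lambda)$. The fixed function $\rho$ is concave, nondecreasing and constant on $[a,\infty)$, with $\rho(0)=0$ and $\rho'(0+)=1$. SCAD and MCP are examples.

Let $\hat\theta^{or}$ and $\hat\theta_S^{or}$ be the least squares fits of $y$ on $W$ and of $y_S$ on $W_S$. SDZ assume sub-Gaussian errors, $\max_{i,j}|x_{ij}|\le Cp$, $\lambda_{\min}(W^\top W)\ge cn_{\min}$, $n_{\min}\gg\sqrt{dn\log n}$ and $m\le n/2$. Their Theorem 2 asserts that w.h.p.
$$\|\hat\theta_S^{or}-\theta^*\|_\infty\le\phi_n+\psi_n,\qquad \phi_n\asymp\frac{\sigma\sqrt{dn\log n}}{n_{\min}},\quad \psi_n\asymp\frac{\sigma\sqrt{\log m}+C_p}{m},\tag{3}$$
where $C_p$ is of order $p^2\|\theta^*\|_\infty$ in their proof. Their Theorem 3 adds that $\hat\theta^{or}_S$ is a local minimizer when $b_n>a\lambda$ and $\lambda\gg\phi_n$.

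## 3. Algorithm

The inputs are $m$, $\lambda$, a lower bound $n_0$ on the group sizes, an upper bound $\bar\sigma$ on the noise scale, and a bandwidth $h$. Set
$$\kappa=n/n_0,\qquad \nu=\{(m/n+1/n_0)\log n\}^{1/4},\qquad R=\bar\sigma\sqrt{2\log\kappa}+h.$$

### 3.1. Bias-corrected local moments

Fix a smooth even function $\eta:\mathbb R\to[0,1]$ that equals 1 on $[-12,12]$ and vanishes outside $(-13,13)$. For a working variance $v\ge0$, define
$$\eta_0(t)=\eta(t/h),\qquad\eta_1(t)=t\eta_0(t),\qquad\eta_2(t)=(t^2-v)\eta_0(t).$$
Given $(\theta,v)$, define vectors $s_{ij}\in\mathbb R^K$ and $K\times K$ matrices $A_j$ by
$$(s_{ij})_k=\eta_j(y_i-w_{ik}^\top\theta),\qquad (A_j)_{kl}=\mathbb E\,\eta_j(\alpha_l-\alpha_k+\sqrt v\,\xi),\quad \xi\sim N(0,1).$$
Let $B_j=A_jA_0^{-1}$, $g_{ij}=s_{ij}-B_js_{i0}$ and $U_i=(w_{i1},\dots,w_{iK})$. For a set $J$ of subjects, put
$$\Psi(\theta,v)=\sum_{i\in J}U_ig_{i1},\qquad\Phi(\theta,v)=\frac1n\sum_{i\in J}\mathbf 1^\top g_{i2}.$$
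For $N(0,\sigma^2)$ errors, the mean of $s_{ij}$ at $(\theta^*,\sigma^2)$ is $A_je_{z_i}$. Hence
$$\mathbb E\,g_{ij}(\theta^*,\sigma^2)=(A_j-B_jA_0)e_{z_i}=0.\tag{4}$$
This holds whatever the label of subject $i$, so no model for the labels is needed.

### 3.2. Central screening and fusion

***Step 1.*** Put each subject in a set $I$ independently with probability $\nu$, and let $J=I^c$. Compute an initial slope $\beta^0$ from $J$. Set $\tilde y_i=y_i-x_i^\top\beta^0$.

***Step 2.*** For $i\in J$, let $N_i=\#\{j\in J:|\tilde y_j-\tilde y_i|\le3h\}$. Visit the subjects with $N_i\ge n_0/2$ in decreasing order of $N_i$. Accept $\tilde y_i$ if it is farther than $R+8h$ from all values accepted so far. Call the accepted values $\alpha_1^0<\dots<\alpha^0_{\hat K}$. Form $\hat D$ like $D$, using the counts $\hat n_k=\#\{j\in J:|\tilde y_j-\alpha_k^0|\le6h\}$.

***Step 3.*** Let $\mathcal N=\{\theta:\|\alpha-\alpha^0\|_\infty\le5h,\ L\|\beta-\beta^0\|\le h\}$. Starting at $(\alpha^0,\beta^0,\bar\sigma^2)$, apply the map
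$$F(\theta,v)=\Big(\Pi_{\mathcal N}\{\theta+\tfrac12\hat D^{-1}\Psi(\theta,v)\},\ \Pi_{[0,\bar\sigma^2]}\{v+\Phi(\theta,v)\}\Big)$$
$\lceil\log^2n\rceil$ times, where $\Pi$ is Euclidean projection and $\hat K$ replaces $K$. Call the resulting coefficient vector $\tilde\theta$.

***Step 4.*** For $i\in I$, let $r_{ik}=y_i-w_{ik}^\top\tilde\theta$, $\hat z_i=\arg\min_k|r_{ik}|$ and $r_i=r_{i\hat z_i}$. For each $k$, select the subject with the smallest $|r_i|$ among those with $\hat z_i=k$, and call it an anchor. Complete $S$ with the $m-\hat K$ other subjects of $I$ having the smallest $|r_i|$.

***Step 5.*** Take one local linear approximation step (Zou and Li, 2008). That is, minimize (2) with each penalty term replaced by $\rho_\lambda'(|\tilde\alpha_{\hat z_i}-\tilde\alpha_{\hat z_j}|)\,|\mu_i-\mu_j|$, using right derivatives. Let $\hat\theta_S$ consist of the ordered distinct intercepts and the slope.

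If a step is undefined, the output is arbitrary.

**Remark 1.** With either initial slope of Proposition 1 below, Steps 1–4 cost $O(np^2+\hat K^3)$ operations up to logarithmic factors, counting a univariate Gaussian integral as one operation. The residuals used by the SDZ screen already require a full-sample least squares fit. Step 5 is a convex problem with $O(m^2)$ pairs.

## 4. Theoretical Properties

Write $\ell=1/n_0+L^2/n$.

**Assumption 1.** $W^\top W\succeq c_0D$ for a constant $c_0\in(0,1)$, and $n_{\min}\ge n_0$. Moreover,
$$d\,\ell\log n\to0,\qquad\min\{KL^2,\ \kappa+L^2\}\log d\ll m\ll n/\log n.$$

**Assumption 2.** The errors are i.i.d., and $\epsilon_i/\sigma$ has an even density $f$ with $f(t)\le C_1e^{-t^2/2}$. On $[-c_1,c_1]$, $f$ is at least $c_1$ and is $C_1$-Lipschitz. Here $0<c_1\le1\le C_1$ are constants.

**Assumption 3.** $\sigma\le\bar\sigma\le C\sigma$, $\ \sigma\ll h\le n\sigma$, and $\sigma\sqrt{d\log n/n_0}\le\lambda\le(b_n-\sigma)/a$.

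**Assumption 4.** W.h.p. $L\|\beta^0-\beta^*\|\le h/2$.

Assumption 4 allows initial errors in the fitted values that are much larger than the noise. To verify it, call the covariates *diffuse* if the following holds. For each $\omega>0$ there is $t>0$ such that, for large $n$, every slab $\{x:s\le u^\top x\le s+t\}$ with $\|u\|=1$ contains at most $\omega n$ of the $x_i$.

**Proposition 1.** *Under Assumptions 1–3, Assumption 4 holds in each of the following cases.*

*(a) $\beta^0$ is the least squares slope on $J$ with one common intercept, and $L\|X^\top\mu^*\|+L^2\|\mu^*-\bar\mu^*\mathbf 1\|\ll nh$, where $\bar\mu^*$ is the average intercept.*

*(b) $L$ and $\kappa$ are bounded, the covariates are diffuse, and $\beta^0$ is obtained as follows. Draw $\lceil\sqrt{\log n}\rceil$ subjects from $J$ with replacement, and minimize their residual sum of squares over the slope, $\lfloor\kappa\rfloor$ intercepts and all assignments to these intercepts.*

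The search in (b) takes $n^{o(1)}$ operations. It allows the labels to depend strongly on the covariates. We now state the main result.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, together with one of the following conditions.*

*(G) The errors are $N(0,\sigma^2)$, $\ b_n\ge\bar\sigma\sqrt{2\log\kappa}+50h$, and $m\exp\{-b_n^2/(2\sigma^2)\}\to0$.*

*(S) $b_n\ge\bar\sigma\sqrt{2\log(\kappa m)}+50h$.*

*Then:*

*(a) W.h.p. $\hat K=K$, the set $S$ meets every group, and $\hat z_i=z_i$ for all $i\in S$.*

*(b) W.h.p. Step 5 returns the true partition of $S$ and $\hat\theta_S=\hat\theta_S^{or}$. This fit is a strict local minimizer of $Q_S$.*

*(c) With $d_*=d$ under (G) and $d_*=d+n_0/m^2$ under (S),*
$$\|\hat\theta_S-\hat\theta^{or}\|_D=o_P(\sigma\sqrt{d_*}).\tag{5}$$

Under (G), the oracle error $\|\hat\theta^{or}-\theta^*\|_D$ has exact order $\sigma\sqrt d$, so screening costs nothing to first order. In particular,
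$$\|\hat\theta_S-\theta^*\|=O_P\big(\sigma\sqrt{d/n_{\min}}\big),\qquad\|\hat\beta_S-\beta^*\|=O_P\big(\sigma\sqrt{d/n}\big).$$
Compared with (3), the term $\psi_n$ is gone. The remaining term is smaller than $\phi_n$ by a factor of order $\sqrt{(n/n_{\min})\log n}$, and the norm is stronger. Under (S), $\psi_n$ is replaced by $o_P(\sigma/m)$, free of $p$.

For bounded $L$ and $n_0\asymp n_{\min}$, Assumption 1 allows $K\ll(n/\log n)^{1/2}$ balanced groups, whereas SDZ need $K\ll(n/\log n)^{1/3}$. It also allows $m\ll n/n_{\min}$, where a uniform subsample misses the smallest group w.h.p.

We next show that the separation cannot be weakened. Let $K=2$ and $\alpha^*=(-b/2,b/2)$, with $N(0,\sigma^2)$ errors and arbitrary $X$ and $\beta^*$. Draw the labels independently with $\mathbb P(z_i=2)=\pi$. A *screen* is any rule that produces a set $S$ and labels $(\hat z_i)_{i\in S}$ from the data and independent randomization. It may know $\theta^*$ and $\sigma$.

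Let $\mathcal A_\tau$ be the event that $S$ meets both groups and $\max_{i\in S}|w_i^\top(\hat\theta_S^{or}-\theta^*)|\le\tau$. Let $\mathcal C$ be the event that $\hat z_i=z_i$ for all $i\in S$.

**Theorem 2.** *Let $m=|S|$ and $\chi=\exp\{-(b^2/2+b\tau)/\sigma^2\}$. For every screen, the following bounds hold conditionally on $(y,S,\hat z)$.*

*(a) If $\pi=1/2$, then $\mathbb P(\mathcal A_\tau)\le4(1+2m\tau/b)(m\chi)^{-1/2}$.*

*(b) If $\pi=1/2$, then $\mathbb P(\mathcal A_\tau\cap\mathcal C)\le(1+\chi)^{-m}$.*

*(c) For any $\pi\in(0,1)$, $\mathbb P(\mathcal A_\tau\cap\mathcal C)\le\{1+\chi(1-\pi)/\pi\}^{-1}$.*

Suppose that $1\ll n_0\le n/4$, and apply (b), and (c) with $\pi=2/\kappa$. A screen that achieves $\mathcal A_\tau\cap\mathcal C$ w.h.p. for all labelings with $n_{\min}\ge n_0$ then needs
$$b+\tau\ge\sigma\sqrt{2\log\max(m,\kappa)}$$
for large $n$. With $\bar\sigma=\sigma$, condition (G) matches both logarithmic terms, including their constants.

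**Remark 2.** Part (a) shows that (3) fails for every screen. Take $n$ even, $p=1$, $x_i=(-1)^i$, $\beta^*=0$, $b=\sigma=1$ and $1\ll m\ll n/\log n$. The random labels satisfy the SDZ hypotheses w.h.p. The bound (3) would imply $\mathcal A_\tau$ with $\tau=o(m^{-1/2})$, and this event has vanishing probability. Hence (3) fails w.h.p. for some admissible deterministic labels. If $m\le\sqrt{n/\log n}$, the same argument applies throughout $1\le b\le(1-c)\sqrt{2\log m}$, with $\tau=O(\sqrt{\log m}/m)$. One invalid step in SDZ is their inequality (B.3), which bounds a sum over a group by a single term.

In bounded dimension we obtain an exact characterization and a global minimizer.

**Theorem 3.** *Let the errors be $N(0,\sigma^2)$, let the covariates be diffuse with $L$ bounded, and let $1\ll m\ll n/\log n$. Fix $\kappa>2$ and $c_0\in(0,1)$. Consider all models (1) with gaps at least $b_n$, $n_{\min}\ge n/\kappa$ and $W^\top W\succeq c_0D$.*

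*(a) Suppose that $m\exp\{-b_n^2/(2\sigma^2)\}\to0$. Use the initial slope of Proposition 1(b), $\sigma\le\bar\sigma\le C\sigma$, $h=\bar\sigma(\log m)^{1/4}$, and any $\lambda$ with $\nu^2\le m\lambda^2/\sigma^2\to0$. Along every sequence of such models, the conclusions of Theorem 1 under (G) hold, and w.h.p. the output is the unique global minimizer of $Q_S$. In particular, $\sqrt n\,\|\hat\theta_S-\hat\theta^{or}\|=o_P(\sigma)$.*

*(b) Suppose that $m\exp\{-b_n^2/(2\sigma^2)\}\not\to0$. For every screen of size $m$, there is a sequence of such models along which*
$$\mathbb P\big(S\text{ meets every group},\ \hat z=z\text{ on }S,\ \|\hat\theta_S^{or}-\theta^*\|\le\sigma/\sqrt{\log m}\big)\not\to1.$$

For example, when $m\asymp\log n$, a gap of order $\sigma\sqrt{\log\log n}$ suffices, although the full sample cannot then be labeled exactly. The appendices contain the proofs.

## 5. Discussion

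With central screening, the gap needed for the oracle property depends on the number of retained subjects, while the accuracy is that of the full sample. This is possible because the screen reads the responses, so that the choice of $S$ carries the information in the pilot fit.

The positive results concern the new screen, and they do not label subjects outside $S$. Compared with SDZ, they use stronger error and design conditions and an initial slope. Asymmetric errors, and global optimality in growing dimension, are not covered. The constant 50 has not been optimized, and finite-sample performance has not been studied.

## Appendix A. Proof of Proposition 1

Throughout the appendices we scale to $\sigma=1$ and write $b=b_n$ and $H=W^\top W$. Put $\delta=\exp\{-h^2/(2\bar\sigma^2)\}$, so that $h^4\delta\to0$. Assumption 1 gives $K+L^2\ll m$, $\nu\to0$ and $\ell\log n\le\nu^4$ for large $n$.

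We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$.

- If $\mathbb EY\succeq sI$, then $\mathbb P\{\lambda_{\min}(Y)\le s/2\}\le de^{-s/(8r)}$.
- If $\mathbb EY\preceq sI$, then $\mathbb P\{\lambda_{\max}(Y)\ge2s\}\le de^{-s/(3r)}$.

Call subject $i$ *good* if $i\in J$ and $|\epsilon_i|\le h$, and let $\mathcal B$ be the set of all other subjects. Call $i$ *far* if $|\epsilon_i|>R$.

**Lemma 1.** *The number of far subjects is $o_P(n_0)$, and w.h.p.*
$$\tfrac\nu2H\preceq W_I^\top W_I\preceq2\nu H,\qquad W_{\mathcal B}^\top W_{\mathcal B}\preceq2(\nu+C\delta)H.\tag{A.1}$$
*In particular, $\max_k|\mathcal B\cap\mathcal G_k|/n_k=o_P(1)$.*

*Proof.* The expected number of far subjects is at most $Cne^{-R^2/2}\le Cn_0\delta$. Also $\mathbb P(i\in\mathcal B)\le\nu+C\delta$ and $w_i^\top H^{-1}w_i\le\ell/c_0$. Since $\nu/\ell\gg\log n$, the matrix Chernoff inequality gives (A.1). □

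*Proof of Proposition 1.* (a) Let $V=(\mathbf 1,X)$ and $u=\mu^*-\bar\mu^*\mathbf 1$. The coefficient error is $(V_J^\top V_J)^{-1}V_J^\top(u+\epsilon)_J$. The columns of $V$ lie in the span of $W$, so (A.1) gives $V_J^\top V_J\succeq(1-2\nu)nI$.

The vector $V_J^\top(u+\epsilon)_J$ has mean of norm at most $\|X^\top\mu^*\|$. Its total variance is at most $(1+L^2)\|u\|^2+Cn(1+p)$. Thus
$$L\|\beta^0-\beta^*\|=O_P\big(L\|X^\top\mu^*\|/n+L^2\|u\|/n+L\sqrt{p/n}\big)=o_P(h).$$

(b) Let $g=\beta^0-\beta^*$. The true model is feasible because $K\le\kappa$. On the drawn subjects, the fitted mean vector therefore differs from the true one by at most twice the norm of the errors. By Markov's inequality, for at least half of the draws $x_i^\top g$ is within $O_P(1)$ of one of at most $\kappa^2$ differences between a true and a fitted intercept. If $g\ne0$, some slab of width $O_P(1)/\|g\|$ thus contains a fraction $1/(2\kappa^2)$ of the draws.

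Slabs form a VC class of bounded dimension. By diffuseness and the uniform law of large numbers, there is a fixed $t>0$ such that w.h.p. no slab of width $t$ contains that fraction. Hence $\|g\|=O_P(1)=o_P(h)$. □

## Appendix B. Proof of Theorem 1

Both (G) and (S) imply $b\ge R+49h$ and $me^{-b^2/2}\to0$. Let $q=\exp\{-(b-32h)^2/(2\bar\sigma^2)\}$. Then $\kappa q\le\delta$, and under (S) also $\kappa mq\le\delta$. We analyze Steps 2, 3 and 4 in turn.

**Lemma 2.** *W.h.p. $\hat K=K$ and $\|\alpha^0-\alpha^*\|_\infty\le4.5h$. Moreover, $\max_k|\hat n_k/n_k-1|=o_P(1)$.*

*Proof.* W.h.p. we have $|\tilde y_i-\alpha^*_{z_i}-\epsilon_i|\le h/2$ for all $i$, $|\mathcal B\cap\mathcal G_k|\le n_k/8$ for all $k$, and at most $n_0/8$ far subjects. Each good $j\in\mathcal G_k$ then has $|\tilde y_j-\alpha_k^*|\le1.5h$ and $N_j\ge7n_k/8$.

We show by induction that every accepted value is within $4.5h$ of a true intercept. As long as this holds, a visit to a good $j\in\mathcal G_k$ leaves an accepted value within $4.5h$ of $\alpha_k^*$. Indeed, some accepted value is within $R+8h$ of $\tilde y_j$, and its intercept is within $R+14h<b$ of $\alpha^*_k$.

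Suppose that the next accepted value $\tilde y_i$ is farther than $4.5h$ from every intercept. Then $N_i$ counts no good subject. Apart from far subjects, it counts only members of groups with $|\tilde y_i-\alpha_k^*|\le R+3.5h$. There are at most two such groups, and at least one because $N_i\ge n_0/2$. If $\mathcal G_k$ is the largest of them, then $N_i\le3n_k/8$. The good members of $\mathcal G_k$ were therefore visited earlier. So an earlier accepted value is within $R+8h$ of $\tilde y_i$, a contradiction.

All good subjects are visited, so each intercept receives an accepted value. It receives only one because $9h\le R+8h$. Finally, $\hat n_k$ counts every good member of $\mathcal G_k$, and only far subjects from other groups. Lemma 1 completes the proof. □

**Lemma 3.** $\|\tilde\theta-\hat\theta^{or}\|_D=o_P(\sqrt{d_*})$.

*Proof.* We have $\|\hat\theta^{or}-\theta^*\|_D=O_P(\sqrt d)$ and $d\ell\to0$. By Lemma 2, w.h.p. $\mathcal N$ contains $\theta^*$ and $\hat\theta^{or}$ and is contained in
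$$\mathcal N^*=\{\theta:\|\alpha-\alpha^*\|_\infty\le9.5h,\ L\|\beta-\beta^*\|\le1.5h\}.$$
We work on $\mathcal N^*\times[0,\bar\sigma^2]$. The symbol $\Delta$ denotes the change in a quantity between two points of this set.

*The correction matrices.* For $k\ne l$, the integrand of $(A_j)_{kl}$ vanishes unless $\bar\sigma|\xi|\ge|k-l|(b-32h)$. Recall that $\partial_v\mathbb E\varphi(t+\sqrt v\xi)=\frac12\mathbb E\varphi''(t+\sqrt v\xi)$. It follows that $(A_j)_{kl}$ and its derivatives in $\alpha_l-\alpha_k$ and in $v$ are bounded by $Ch^2q^{|k-l|}$.

The diagonal entries depend only on $v$, and those of $A_1$ vanish by oddness. Those of $A_0-I$ and $A_2$ are the $N(0,v)$ expectations of $\eta_0(t)-1$ and $(t^2-v)(\eta_0(t)-1)$. Both functions vanish on $[-12h,12h]$, so these entries and their derivatives are $O(\delta)$. In the maximum column sum norm, $A_0$ therefore has a bounded inverse, and
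$$\begin{aligned}\|B_1\|_1&\le Ch^2q,&\|\Delta B_1\|_1&\le Ch^2q(\|\Delta\alpha\|_\infty+|\Delta v|),\\ \|B_2\|_1&\le Ch^2\delta,&\|\Delta B_2\|_1&\le Ch^2(q\|\Delta\alpha\|_\infty+\delta|\Delta v|).\end{aligned}\tag{B.1}$$

*Contraction.* On $\mathcal N^*$ we have $|w_{ik}^\top(\theta-\theta^*)|\le11h$. Coordinate $k$ of $s_{ij}$ can thus be nonzero only if $|y_i-w_{ik}^\top\theta^*|\le24h$. At most one index $k(i)$ has this property. If none does, set $k(i)=z_i$. Unless $i$ is far, $k(i)=z_i$.

Put $\bar w_i=w_{ik(i)}$. Since $w_{ik}w_{ik}^\top\preceq2\operatorname{diag}(e_ke_k^\top,x_ix_i^\top)$, Lemma 1 gives
$$\sum_{i\in\mathcal B}(w_iw_i^\top+\bar w_i\bar w_i^\top)\preceq o_P(1)D,\qquad\sum_i\bar w_i\bar w_i^\top\preceq\{2+o_P(1)\}D.\tag{B.2}$$
Good subjects have $\eta_0(y_i-w_i^\top\theta)=1$. Hence $\Psi=W^\top(y-W\theta)+\Xi-\Gamma$, where
$$\Xi=\sum_{i\in\mathcal B}\big\{1_{\{i\in J\}}\bar w_i\eta_1(y_i-\bar w_i^\top\theta)-w_i(y_i-w_i^\top\theta)\big\},\qquad\Gamma=\sum_{i\in J}U_iB_1s_{i0}.$$
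As $|\eta_1'|\le C$, (B.2) yields $\|\Delta\Xi\|_{D^{-1}}\le o_P(1)\|\Delta\theta\|_D$ uniformly.

For any vectors $u_i\in\mathbb R^K$, the Cauchy–Schwarz inequality and $X^\top X=nI$ give
$$\Big\|\sum_iU_iu_i\Big\|_{D^{-1}}^2\le2\kappa\sum_i\|u_i\|_1^2.\tag{B.3}$$
We have $\|s_{i0}\|_1\le1$, $\|\Delta s_{i0}\|_1\le C|\bar w_i^\top\Delta\theta|$ and $\sqrt n\|\Delta\alpha\|_\infty\le\sqrt\kappa\|\Delta\theta\|_D$. With (B.1)–(B.3) and $\kappa q\le\delta$, these imply
$$\|\Gamma\|_{D^{-1}}\le Ch^2q\sqrt{\kappa n},\qquad\|\Delta\Gamma\|_{D^{-1}}\le Ch^2\delta(\|\Delta\theta\|_D+\sqrt n|\Delta v|).\tag{B.4}$$

Next, $\Phi=n^{-1}\sum_{i\in J}\{\eta_2(y_i-\bar w_i^\top\theta)-\mathbf 1^\top B_2s_{i0}\}$. Here $|\partial_t\eta_2|\le Ch$, and $\partial_v\eta_2=-\eta_0$ equals $-1$ for good subjects. By (B.1) and (B.2),
$$|\Delta(v+\Phi)|\le o_P(1)|\Delta v|+Chn^{-1/2}\|\Delta\theta\|_D.\tag{B.5}$$

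The matrix $I-\frac12\hat D^{-1}H$ has $\hat D$-operator norm at most $1-c_0/2+o_P(1)$. The projection $\Pi_{\mathcal N}$ is nonexpansive in the $\hat D$-norm, because $\mathcal N$ is a product of intervals and a ball. By the bound on $\Delta\Xi$, (B.4) and (B.5), w.h.p. $F$ is a contraction with factor $1-c_0/4$ in the norm
$$\|\theta\|_{\hat D}+h^{-2}\sqrt n\,|v|.$$
The same holds for its first component with $v$ fixed. The domain has diameter $O(h\sqrt n)$, so Step 3 ends within $o(1)$ of the fixed point $(\theta^\infty,v^\infty)$.

*The equations at the truth.* At $(\theta^*,1)$, let $u_i=1_{\{i\in J\}}\{g_{i1}-\eta_1(\epsilon_i)e_{z_i}\}$. Then
$$\Psi(\theta^*,1)-W^\top\epsilon=\sum_iw_i\{1_{\{i\in J\}}\eta_1(\epsilon_i)-\epsilon_i\}+\sum_iU_iu_i,$$
and each sum has independent terms. The first is centered by symmetry. Since $\sum_i\|w_i\|^2_{D^{-1}}=d$, its expected squared $D^{-1}$-norm is at most $d\,\mathbb E(\epsilon_1^21_{\{1\in\mathcal B\}})=o(d)$.

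For the second sum, $\|u_i\|_1\le13h1_{\{|\epsilon_i|\ge b-13h\}}+Ch^2q$. Its total variance in the $D^{-1}$-norm is therefore at most $C(\kappa+p)h^4q=o(d)$. Under (G), its mean is zero by (4). Under (S), (B.3) bounds the norm of its mean by $Ch^2q\sqrt{\kappa n}=o(\sqrt{n_0}/m)$.

Since $W^\top(y-W\hat\theta^{or})=0$, the Lipschitz bounds on $\Xi$ and $\Gamma$ now give
$$\|\Psi(\hat\theta^{or},1)\|_{D^{-1}}=o_P(\sqrt{d_*}).\tag{B.6}$$

*Conclusion.* Under (G), $\Phi(\theta^*,1)$ is an average of independent centered variables with bounded variances. By (B.5), $|\Phi(\hat\theta^{or},1)|=O_P(h\sqrt{d/n})$. Together with (B.6), this shows that $F$ moves $(\hat\theta^{or},1)$ by $o_P(\sqrt d)$. Its distance to the fixed point is at most $4/c_0$ times that amount.

Under (S), use the contraction with $v=v^\infty$ fixed. It gives
$$\|\theta^\infty-\hat\theta^{or}\|_D\le C\|\Psi(\hat\theta^{or},v^\infty)\|_{D^{-1}}.$$
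Only $\Gamma$ depends on $v$, so the right side is $o_P(\sqrt{d_*})$ by (B.6) and the first bound in (B.4). □

For Step 4, define
$$t_+=\frac{2m}{c_1\nu n},\qquad t_-=\frac{m}{16C_1\nu n},\qquad S^\pm=\{i\in I:|r_{iz_i}|\le t_\pm\},\qquad M_k=\min_{i\in I\cap\mathcal G_k}|r_{ik}|.$$
Note that $t_-\le t_+\le C\nu^3/\log n$.

**Lemma 4.** *We have $\sum_kn_kM_k^2=o_P(K)$, and w.h.p. the following hold.*

*(i) The $k$th anchor lies in $\mathcal G_k$ and has absolute residual $M_k$.*

*(ii) $S^-\subseteq S$, every non-anchor in $S$ lies in $S^+$, and $\hat z=z$ on $S$.*

*(iii) $W_S^\top W_S\succeq\dfrac{cm}{n\log n}D$.*

*Proof.* Condition on the $\sigma$-field $\mathcal F$ generated by Steps 1–3. The errors in $I$ remain independent with density $f$. By Lemma 3,
$$\max_{i,k}|w_{ik}^\top(\tilde\theta-\theta^*)|\le\sqrt\ell\,\|\tilde\theta-\theta^*\|_D=O_P(\sqrt{d\ell}+m^{-1/2}).$$
We may thus assume that this maximum is at most a deterministic $\zeta$ with $\zeta\sqrt{\log m}\to0$. We may also assume the first part of (A.1), which gives $\nu n_k/2\le|I\cap\mathcal G_k|\le2\nu n_k$.

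For $i\in I$ and $0<t\le c_1/2$,
$$2c_1t\le\mathbb P(|r_{iz_i}|\le t)\le2C_1t.\tag{B.7}$$
On $[0,t]$, the densities of the variables $|r_{ik}|$, $k\ne z_i$, sum to at most $Ce^{-(b-\zeta-t)^2/2}$. Also, $|r_{ik}|\le c_1/2$ implies $\hat z_i=k$.

(i) By (B.7), $\mathbb P(M_k\ge t)\le e^{-c_1\nu n_kt}$ for $t\le c_1/2$. Since $\nu n_0\gg\log n$, w.h.p. all $M_k<c_1/2$. Moreover,
$$\mathbb E\sum_kn_k\min(M_k,c_1/2)^2\le\frac{CK}{\nu^2n_0}=o(K).$$
For $i\notin\mathcal G_k$, $r_{ik}$ is independent of $M_k$. The expected number of such pairs $(i,k)$ with $|r_{ik}|\le\min(M_k,c_1/2)$ is at most
$$C\nu n\,e^{-(b-1)^2/2}\int_0^\infty e^{-c_1\nu n_0t}\,dt\le C\kappa q\to0.$$
This proves (i) and the bound on $\sum_kn_kM_k^2$.

(ii) By (B.7), $\mathbb E|S^+|\ge2m$ and $\mathbb E|S^-|\le m/4$. Chebyshev's inequality gives $|S^+|\ge m$ and $|S^-|\le m/2\le m-K$ w.h.p.

Let $b'=\min(b,2\sqrt{\log m})$. The expected number of pairs $(i,k)$ with $k\ne z_i$ and $|r_{ik}|\le t_+$ is at most
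$$Cme^{-(b-\zeta-t_+)^2/2}\le Cme^{-b'^2/2}e^{b'(\zeta+t_+)}\to0.$$
When there is no such pair, $S^\pm=\{i\in I:|r_i|\le t_\pm\}$, and (ii) follows from the selection rule.

(iii) By (A.1) and (B.7), $\mathbb EW_{S^-}^\top W_{S^-}\succeq c_2(m/n)D$ for a constant $c_2>0$. Set $\gamma=0$ if $\kappa+L^2\le KL^2$, and otherwise set
$$\gamma=\min\big\{32\log n,\ (m\log d/(KL^2))^{1/2}\big\}.$$
In both cases $\gamma KL^2=o(m)$. Let $E=\operatorname{diag}(I_K,0)$ and $G=c_2(m/n)D+\gamma E$. Then
$$w_i^\top G^{-1}w_i\le r:=(\gamma+c_2m/\kappa)^{-1}+L^2/(c_2m).$$
In the first case $1/r\gg\log d$, and in the second $r\le2/\gamma$. Either way, $de^{-1/(8r)}\to0$.

Apply the matrix Chernoff inequality to $G^{-1/2}(W_{S^-}^\top W_{S^-}+\gamma E)G^{-1/2}$, splitting the deterministic term into summands of norm at most $r$. Since $S^-\subseteq S$, w.h.p.
$$\|W_S\theta\|^2+\gamma\|\alpha\|^2\ge\frac{c_2m}{2n}\|\theta\|_D^2\quad\text{for all }\theta.$$
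The anchor rows give $\|\alpha\|^2\le2\|W_S\theta\|^2+2KL^2\|\beta\|^2$. The term $2\gamma KL^2\|\beta\|^2$ is $o(m/n)\|\theta\|_D^2$ and is absorbed on the right. As $1+2\gamma\le C\log n$, (iii) follows. □

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 4. We first prove (5) for $\hat\theta_S^{or}$.

On the event in Lemma 4, $\hat\theta_S^{or}-\tilde\theta$ is the least squares coefficient of $r_S$ on $W_S$. Write $r_S=r'+r''$, where $r'$ keeps the coordinates in $S^+$. A subject in $S\setminus S^+$ is an anchor with $M_k>t_+$, so it is the only member of its group in $S$. Hence $r''$ is fitted exactly by the intercepts. Its coefficient vector has squared $D$-norm at most $\sum_kn_kM_k^2=o_P(d)$.

For $r'$, condition on $\mathcal F$ and on all pairs $(\hat z_i,|r_i|)$, $i\in I$. This fixes $S$ and $S^+$ and leaves the signs of the residuals independent. Let $u_i=w_i^\top(\tilde\theta-\theta^*)$. If $i\in S^+$ and $|r_i|=t$, the evenness of $f$ shows that $r_i$ has conditional mean
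$$t\,\frac{f(t+u_i)-f(t-u_i)}{f(t+u_i)+f(t-u_i)}.$$
This is at most $Ct_+|u_i|$ in absolute value. Let $P_S$ project onto the column space of $W_S$. The conditional mean of $\|P_Sr'\|^2$ is then at most $t_+^2(d+C\sum_{i\in S^+}u_i^2)$. By (A.1) and (B.7),
$$\mathbb E\Big(\sum_{i\in S^+}u_i^2\,\Big|\,\mathcal F\Big)\le C\frac mn\|\tilde\theta-\theta^*\|_D^2=O_P(md_*/n)=O_P(d).$$
Thus $\|P_Sr'\|=O_P(t_+\sqrt d)$. By Lemma 4(iii), the coefficient vector of $r'$ has $D$-norm
$$O_P\big(t_+\sqrt{dn\log n/m}\big)=O_P(\nu\sqrt d).$$
Together with Lemma 3, this proves (5) for $\hat\theta_S^{or}$.

It remains to prove (b). The screened oracle has residual vector $\hat r=(I-P_S)r'$, so $\|\hat r\|^2\le mt_+^2$ and $\|\hat r\|_\infty=O_P(t_+\sqrt d)$. Lemma 4(iii) gives $m_k:=|S\cap\mathcal G_k|\ge cmn_0/(n\log n)$. Consequently,
$$\omega_S:=\frac{2\|\hat r\|_\infty}{\min_km_k}=O_P\Big(\frac{\sqrt d\log n}{\nu n_0}\Big)=o_P(\lambda).\tag{B.8}$$

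Write $(\mu,\beta)=(\hat\mu_S^{or}+u,\hat\beta^{or}_S+g)$, and let $\sum_{i\sim j}$ run over unordered pairs of $S$ in the same group. As in Ma and Huang (2017), the normal equations give
$$\hat r^\top(u+X_Sg)=\sum_{i\sim j}\frac{(\hat r_i-\hat r_j)(u_i-u_j)}{m_{z_i}}.$$
Therefore
$$\tfrac12\|y_S-\mu-X_S\beta\|^2\ge\tfrac12\|\hat r\|^2+\tfrac12\|u+X_Sg\|^2-\omega_S\sum_{i\sim j}|u_i-u_j|.\tag{B.9}$$

The gaps of $\tilde\alpha$ and $\hat\alpha_S^{or}$ are at least $b-o_P(1)$, so they exceed $a\lambda$ w.h.p. The penalty in Step 5 is then $\lambda\sum_{i\sim j}|u_i-u_j|$. Near the oracle, the penalty in (2) exceeds its oracle value by at least half this amount.

In both cases, (B.8) and (B.9) show that the objective is at least its oracle value. Equality requires that $u$ be constant on groups and that $u+X_Sg=0$. Since $W_S$ has full column rank, this forces $(u,g)=0$. This proves (b), and hence (c). □

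## Appendix C. Proof of Theorem 2

Let $s_i=2z_i-3\in\{-1,1\}$, $\hat s_i=2\hat z_i-3$ and $u_i=y_i-x_i^\top\beta^*=s_ib/2+\epsilon_i$. Given $(y,S,\hat z)$, the $s_i$ are independent, and the odds of $s_i=1$ are $e^{bu_i}\pi/(1-\pi)$. All probabilities below are conditional. On $\mathcal A_\tau$, the normal equations for the intercepts give
$$\Big|\sum_{i\in S\cap\mathcal G_k}\epsilon_i\Big|\le m_k\tau,\qquad m_k=|S\cap\mathcal G_k|,\quad k=1,2.\tag{C.1}$$

(a) Let $v_i=b|u_i|/2$, with average $\bar v$ over $S$. The variable $Y=\frac b2\sum_Ss_iu_i$ satisfies
$$\mathbb EY=\sum_Sv_i\tanh v_i\ge m(\bar v-\tfrac12),\qquad\operatorname{Var}Y=\sum_S\frac{v_i^2}{\cosh^2v_i}\le m.$$
By (C.1), $Y\le m(b^2/4+b\tau/2)$ on $\mathcal A_\tau$. If $\bar v>b^2/4+b\tau/2+1$, Chebyshev's inequality gives $\mathbb P(\mathcal A_\tau)\le4/m$, which suffices.

Otherwise, Jensen's inequality gives
$$V:=\operatorname{Var}m_2=\sum_S\frac1{4\cosh^2v_i}\ge\frac m4e^{-2\bar v}\ge\frac{m\chi}{4e^2}.$$
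The characteristic function of $m_2$ has modulus at most $e^{-V(1-\cos t)}$. Fourier inversion bounds every atom of $m_2$ by $0.63/\sqrt V\le4/\sqrt{m\chi}$.

Finally, $\sum_S\epsilon_i=\sum_Su_i-bm_2+bm/2$. So (C.1) confines $m_2$ to a fixed interval of length $2m\tau/b$, which contains at most $1+2m\tau/b$ integers. This proves (a).

(b) By (C.1), $\mathcal A_\tau\cap\mathcal C$ is impossible unless $m^{-1}\sum_S\hat s_iu_i\le b/2+\tau$. In that case, the convexity of $t\mapsto\log(1+e^{-bt})$ yields
$$\mathbb P(\mathcal C)=\prod_{i\in S}(1+e^{-b\hat s_iu_i})^{-1}\le(1+\chi)^{-m}.$$

(c) By (C.1), $\mathcal A_\tau\cap\mathcal C$ is impossible unless some $i\in S$ has $\hat z_i=2$ and $u_i\le b/2+\tau$. The label of such a subject is correct with probability at most $\{1+\chi(1-\pi)/\pi\}^{-1}$. □

## Appendix D. Proof of Theorem 3

(a) Here $d$ is bounded, $b\ge\sqrt{2\log m}$ for large $n$, and $\lambda^2\ge\nu^{-2}(\log n)/n$. With Proposition 1(b), all hypotheses of Theorem 1 under (G) hold. Only global optimality remains.

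We first transfer diffuseness to $S$. For a set formed by independent inclusions with expected size $N$, the slab counts deviate from their means by $O_P(\sqrt N)$ uniformly. This follows from symmetrization and the VC entropy bound (van der Vaart and Wellner, 1996). Apply it to $I$, and then conditionally to $S^+$, using (B.7). A slab containing at most $\omega n$ of the $x_i$ then contains at most $C\omega m+o_P(m)$ points of $S$, uniformly over such slabs. Hence, for some fixed $t>0$, w.h.p. every slab of width $t$ contains fewer than $m/(2K^2)$ points of $S$.

Let $Q^{or}$ be the value of $Q_S$ at the screened oracle, and suppose that $Q_S(\mu,\beta)\le Q^{or}$. Assume first that $\mu$ minimizes $Q_S(\cdot,\beta)$, and define $u,g$ as in (B.9). Setting the $i$th residual to zero by changing $\mu_i$ raises the penalty by at most $m\lambda^2\rho(a)=o(1)$. All residuals are therefore $o(1)$, and
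$$\|u+X_Sg\|_\infty=o_P(1).\tag{D.1}$$
This bound and those below are uniform over such $(\mu,\beta)$.

Each pair with $|\mu_i-\mu_j|\ge a\lambda$ costs $\lambda^2\rho(a)$, while $\|\hat r\|^2\le mt_+^2=o(m^2\lambda^2)$. Comparison with $Q^{or}$ shows that at least
$$\sum_k\binom{m_k}2-o(m^2)\ge\frac{m^2}{4K}$$
pairs have $|\mu_i-\mu_j|<a\lambda$. So some subject has at least $m/(2K^2)$ such partners in a single group. Among these partners $u_j$ varies by at most $2a\lambda$. By (D.1), their values $x_j^\top g$ lie in an interval of length $o_P(1)$. The slab bound forces $\|g\|=o_P(1)$, and then $\|u\|_\infty=o_P(1)$.

W.h.p. all between-group penalties therefore keep their oracle values. Within groups $|u_i-u_j|\le1$, so concavity gives $\rho_\lambda(|u_i-u_j|)\ge\rho(1)\lambda^2|u_i-u_j|$. By (B.8), $\omega_S=O_P(\nu^3/m)=o_P(\lambda^2)$. Now (B.9) forces $(u,g)=0$.

For general $\mu$, apply this conclusion to a minimizer of $Q_S(\cdot,\beta)$, which exists by coercivity. The minimum equals $Q^{or}$, so $\mu$ is itself a minimizer. Hence $(\mu,\beta)$ is the oracle fit.

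(b) Along a subsequence, $me^{-b^2/2}\ge c>0$, and so $b=O(\sqrt{\log m})$. Use the model of Theorem 2 with $\pi=1/2$. The event in (b) implies $\mathcal A_\tau\cap\mathcal C$ with $\tau=(1+L)/\sqrt{\log m}$. Since $b\tau=O(1)$, $m\chi$ stays away from zero. By Theorem 2(b), the average probability of this event stays away from one.

The random labels satisfy $n_k=n/2+O_P(\sqrt n)$ and $\|\sum_{i\in\mathcal G_k}x_i\|=O_P(\sqrt n)$. They therefore meet the size and design conditions w.h.p. Along the subsequence, some admissible deterministic labels thus have success probability bounded away from one. □

## References

K. Behdin, R. Benbaki, P. Radchenko and R. Mazumder. Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854, 2026.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67:4223–4238, 2021.

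S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

Y. Liu, J. Stufken and M. Yang. Information-based optimal subdata selection for clusterwise linear regression. *Statistica Sinica*, 36:715–740, 2026.

S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112:410–423, 2017.

A. Marandon, T. Rebafka, E. Roquain and N. Sokolovska. False membership rate control in mixture models. arXiv:2203.02597, 2022.

M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50:2096–2126, 2022.

O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *IEEE Symposium on Foundations of Computer Science*, 85–96, 2017.

P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

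J. Shao, R. Dong and Z. Zheng. Screened pairwise fusion for subgroup analysis. Manuscript, University of Science and Technology of China.

B. G. Stokell, R. D. Shah and R. J. Tibshirani. Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B*, 83:579–611, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. Wang, M. Yang and J. Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114:393–405, 2019.

Z. Xu, D. Li and Z. Zheng. Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389, 2026.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics*, 36:1509–1533, 2008.
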